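\documentclass[a4paper,10pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathsf{V}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}
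\newcommand{\slot}{{\,\cdot\,}}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}%
  {\z@}{.8ex \@plus 1ex \@minus .2ex}{-1em}{\normalfont\normalsize\bfseries}}
\makeatother

\title[Bit complexity of Lipschitz operators]{The Bit Complexity of Lipschitz Operators: \\ A Short Proof by Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural operator that can approximate every Lipschitz operator to accuracy $\epsilon$ needs a number of bits that is exponential in a power of $\epsilon^{-1}$. Lanthaler proved this for uniform approximation and for approximation in expectation. We give a short proof of both results, under the same hypotheses. In expectation, which is the harder case, we cut the input space at the medians of $d$ coordinates. The integrals of a Lipschitz operator over the resulting $2^d$ cells can be prescribed freely within a box, and a comparison of volumes finishes the proof. No change of variables, error-correcting code or concentration inequality is used. With a different choice of cells, the same lemma improves the exponent $1/(\alpha+1)$ to $1/(\alpha+1/2)$, where $j^{-\alpha}$ is the size of the $j$-th input coordinate. This is optimal in mean square for Gaussian inputs.
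\end{abstract}

\maketitle

\section{Introduction}

Operator learning seeks to approximate maps between function spaces, such as solution maps of partial differential equations, by parametric models called neural operators. A basic question is how large such a model has to be when the target is only known to be Lipschitz continuous.

If size means the number of real parameters, the answer depends on the architecture. There are exponential lower bounds for certain ReLU models \cite{PCA}, and algebraic upper bounds for models with very expressive activations \cite{SSZ}. Lanthaler \cite{L} showed that the number of \emph{bits} is exponential for every architecture. His main result has two parts, both of which are lower bounds on metric entropy:
\begin{enumerate}[(i)]
\item For uniform approximation on a compact set \cite[Thm.~2.8]{L}, the proof is a short packing argument in the tradition of Kolmogorov and Tikhomirov \cite{KT}.
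\item For approximation in $L^p(\mu)$ \cite[Thm.~2.11]{L}, the proof has several stages. The space $L^p([0,1]^d)$ is embedded isometrically in $L^p(\mu)$, with control of Lipschitz constants. Plateau functions with an optimized ramp are placed on a grid in $[0,1]^d$. Their signs are taken from a Gilbert--Varshamov code. The resulting packing bound is converted into a covering bound and transported back to $\mu$, and the dimension is then balanced against the accuracy.
\end{enumerate}
Our aim is to replace the proof of (ii) by one that is about as short as the proof of (i), and to obtain both from one lemma.

Related lower bounds have since appeared in work on sample complexity. Adcock, Maier and Parhi \cite{AMP} combine bump functions with a Gilbert--Varshamov code, assuming that the coordinate densities are bounded below near the origin. Bizeul and Klartag \cite{BK} use random multilinear polynomials to bound the entropy of Lipschitz functions under isotropic log-concave measures on $\R^d$. Liu \cite{Liu} determines sharp sampling rates under product measures, using random combinations of tensor features and a Lipschitz cutoff.

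The tools used here are old. Bounding entropy from below through a map to a finite-dimensional sequence space, and through volumes there, is a classical method \cite{ET,Sch}. Our test operators are given by McShane's extension formula \cite{McS}. Orthants with thin slabs removed are used to transfer Boolean hardness results to Gaussian inputs in \cite{DV,CGKM}; they also correspond to the grid with two cells per side in \cite[Lemma~3.9]{L}. Our observation is that these cells, taken directly in the input space, are all that is needed, and that a volume comparison can then replace the construction of a packing.

\paragraph{Main contributions}
\begin{itemize}
\item We prove both minimax theorems of \cite{L} from one elementary lemma. Beyond Bernoulli's inequality, the proof uses only the volume $(2\epsilon)^N/N!$ of an $\ell^1$-ball and the bound $N!\ge (N/e)^N$.
\item As a supplement, we apply the lemma to cells obtained by the random ball partitioning of Charikar et al.\ \cite{CCGGP}. This improves the exponent in (ii) and removes the need for independent coordinates. The improved exponent corresponds to the scalar sampling rate of Liu, who also describes a proof of that rate by bumps at random balls of a torus \cite[Sect.~5]{Liu}. We therefore claim neither the value of the exponent nor the use of random balls as new.
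\end{itemize}

\paragraph{Overview}
Section \ref{sec:main} states the results and reduces them to entropy estimates. Sections \ref{sec:volume}--\ref{sec:expectation} complete the proof of the two minimax theorems, and nothing after them is needed for that purpose. Section \ref{sec:sharp} proves the improved exponent. For completeness, Section \ref{sec:generic} recovers the consequences drawn in \cite{L} for generic operators and for Fourier neural operators. Section \ref{sec:conclusion} concludes.

\section{Main Results}
\label{sec:main}

\subsection{Bits and metric entropy}

For a metric space $\cD$, let $\Lip_1(\cD)$ be the set of maps $\cG:\cD\to[-1,1]$ with Lipschitz constant at most $1$. We regard it as a subset of a Banach space $\V$ in two ways. Either $\cD=\cK$ is a compact subset of a Banach space $\cX$ and $\V=C(\cK)$, or $\cD=\cX$ carries a Borel probability measure $\mu$ and $\V=L^p(\mu)$, with $1\le p<\infty$.

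For $\A\subset\V$, let $\cN(\A;\epsilon)_\V$ be the least number of closed $\epsilon$-balls of $\V$ that cover $\A$. The metric entropy is $\cH(\A;\epsilon)_\V=\log_2\cN(\A;\epsilon)_\V$.

A \emph{$B$-bit architecture} is any family $\{\Phi(\slot;\theta)\}_{\theta\in\Theta}\subset\V$ with $|\Theta|\le 2^B$. It has \emph{accuracy $\epsilon$} if
\[
\sup_{\cG\in\Lip_1(\cD)}\ \min_{\theta\in\Theta}\Vert\cG-\Phi(\slot;\theta)\Vert_\V\le\epsilon .
\]
Its members are then the centers of an $\epsilon$-cover, so
\begin{equation}
\label{eq:bits}
B\ge\cH(\Lip_1(\cD);\epsilon)_\V .
\end{equation}

\subsection{Minimax bounds}

As in the entropy estimates \cite[Props.~3.2 and 3.6]{L}, the bounds below concern small $\epsilon$. Some such restriction is necessary, since the zero operator alone has accuracy $1$.

\paragraph{Uniform approximation}
The first result is \cite[Thm.~2.8]{L}.

\begin{theorem}
\label{thm:uniform}
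Let $\cK$ be a compact subset of a Banach space $\cX$. Suppose that $\cH(\cK;\epsilon)_\cX\gtrsim\epsilon^{-1/\alpha}$ as $\epsilon\to0$, for some $\alpha>0$. Then there are $c,\epsilon_0>0$ such that every $B$-bit architecture of accuracy $\epsilon\le\epsilon_0$ in $C(\cK)$ satisfies
\[
B\ge\cH(\Lip_1(\cK);\epsilon)_{C(\cK)}\ge\exp(c\epsilon^{-1/\alpha}).
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:bits}. By Proposition \ref{prop:uniform} below, the entropy is at least $2^{\cH(\cK;4\epsilon)_\cX}$, which gives the second.
\end{proof}

\paragraph{Approximation in expectation}
The next two statements are Assumption~2.10 and Theorem~2.11 of \cite{L}.

\begin{assumption}
\label{ass}
The space $\cX$ is a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and $\mu$ is the law of $\sum_{j}\sqrt{\lambda_j}Z_je_j$. The sequence $\lambda_1\ge\lambda_2\ge\dots>0$ is summable. The real random variables $Z_j$ are independent, satisfy $\E Z_j^2=1$, and have densities bounded by a common constant $L\ge\sqrt{\lambda_1}$.
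\end{assumption}

\begin{theorem}
\label{thm:Lp}
Let $\mu$ satisfy Assumption \ref{ass}, with $\sqrt{\lambda_j}\gtrsim j^{-\alpha}$ for some $\alpha>0$. Then there are $c,\epsilon_0>0$ such that, for all $p\in[1,\infty)$, every $B$-bit architecture of accuracy $\epsilon\le\epsilon_0$ in $L^p(\mu)$ satisfies
\[
B\ge\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\ge\exp(c\epsilon^{-1/(\alpha+1)}).
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:bits}. By Proposition \ref{prop:Lp} below and the hypothesis on $\lambda_j$, there is $\epsilon_0>0$ such that the entropy is at least $2^d$ whenever $d\in\N$ and $\epsilon\le\epsilon_0d^{-(\alpha+1)}$. Take
\[
d=\big\lfloor(\epsilon_0/\epsilon)^{1/(\alpha+1)}\big\rfloor\ge\tfrac12(\epsilon_0/\epsilon)^{1/(\alpha+1)}. \qedhere
\]
\end{proof}

The method also gives more than is proved in \cite{L}.

\begin{theorem}
\label{thm:sharp}
Theorem \ref{thm:Lp} holds with $\alpha+\frac12$ in place of $\alpha+1$. This remains true if the independence of the $Z_j$ is weakened to the condition that, for every $d$, the vector $(Z_1,\dots,Z_d)$ has a density bounded by $L^d$.
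\end{theorem}

\begin{proof}
Repeat the last proof with Proposition \ref{prop:sharp} in place of Proposition \ref{prop:Lp}.
\end{proof}

\subsection{Generic operators and FNO}

A property holds for \emph{generic} $\cG\in\Lip_1(\cD)$ if the exceptions form a meagre subset of $\Lip_1(\cD)$ in the topology of $\V$. In both settings $\Lip_1(\cD)$ is compact, by the Arzel\`a--Ascoli theorem and dominated convergence. By Baire's theorem, a generic property therefore holds on a dense set.

\begin{corollary}
\label{cor:generic}
Put $\gamma=\alpha$ in the setting of Theorem \ref{thm:uniform}, and $\gamma=\alpha+\frac12$ in that of Theorem \ref{thm:Lp}. For each $n$, let $\Sigma_n\subset\V$ be an $n$-bit architecture, and let $0<\epsilon_n=o((\log n)^{-\gamma})$. Then $\dist_\V(\cG,\Sigma_n)\ne O(\epsilon_n)$ for generic $\cG\in\Lip_1(\cD)$.
\end{corollary}

This contains \cite[Props.~2.13 and 2.14]{L}, the second of which has $\gamma=\alpha+1$.

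Now let $\cX=L^2(\T;\R^{d_{\mathrm{in}}})$, where $\T$ is a unit torus of fixed dimension. An output-averaged Fourier neural operator (FNO) \cite{FNO,L} of depth $\ell$, width $d_c$ and cut-off $\kappa$ is given by
\[
v_0=Pu,\qquad v_k=\sigma(W_kv_{k-1}+K_kv_{k-1}+b_k),\qquad \Phi(u;\theta)=\int_\T Qv_\ell(x)\,dx ,
\]
where $k=1,\dots,\ell$ and $v_k\in L^2(\T;\R^{d_c})$. The matrices $P,Q,W_k$ and the activation $\sigma$ act pointwise, the $b_k$ are vectors, and the $K_k$ are matrix-valued Fourier multipliers on the frequencies $|\xi|_\infty<\kappa$. The real vector $\theta$ lists all their entries. Fix a Lipschitz activation $\sigma$, and let $\cF_q$ be the set of all such operators with at most $q$ parameters, each of modulus at most $e^q$. The following is \cite[Thm.~2.19]{L}.

\begin{corollary}
\label{cor:FNO}
Let $\cK\subset L^2(\T;\R^{d_{\mathrm{in}}})$ satisfy the hypotheses of Theorem \ref{thm:uniform}. Then generic $\cG\in\Lip_1(\cK)$ satisfy $\dist_{C(\cK)}(\cG,\cF_q)\ne O((\log q)^{-\beta})$ for every $\beta>\alpha$.
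\end{corollary}

\section{The metric entropy of Lipschitz operators}

\subsection{Entropy, cells and volume}
\label{sec:volume}

The next lemma says that each of $N$ well-separated cells costs one bit.

\begin{lemma}
\label{lem:cells}
Let $0<t\le1$, and let $A_1,\dots,A_N\subset\cD$ be nonempty Borel sets at pairwise distance at least $2t$. Then $\cH(\Lip_1(\cD);\epsilon)_\V\ge N$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\V=C(\cK)$ and $\epsilon\le t/2$;
\item $\V=L^p(\mu)$, $\epsilon\le t/11$, and $\mu(A_i)\ge1/(2N)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in[-t,t]^N$, put
\[
\cG_a(u)=\min\big\{t,\ a_1+\dist(u,A_1),\ \dots,\ a_N+\dist(u,A_N)\big\}.
\]
This is a minimum of $1$-Lipschitz functions and takes values in $[-t,t]$, so $\cG_a\in\Lip_1(\cD)$. On $A_i$ it equals $a_i$, because all other terms are at least $t$ there.

(a) Pick $u_i\in A_i$. The map $Tg=(g(u_i))_{i\le N}$ is a linear contraction from $\V$ to $(\R^N,\ell^\infty)$. The points $T\cG_a=a$ fill a cube of volume $(2t)^N$, while the image of an $\epsilon$-ball lies in a cube of volume $(2\epsilon)^N$. Hence a cover has at least $(t/\epsilon)^N\ge2^N$ balls.

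(b) The map $Tg=(\int_{A_i}g\,d\mu)_{i\le N}$ is a linear contraction from $\V$ to $(\R^N,\ell^1)$, since the cells are disjoint and $\Vert g\Vert_{L^1(\mu)}\le\Vert g\Vert_{L^p(\mu)}$. The points $T\cG_a=(a_i\mu(A_i))_{i\le N}$ fill a box of volume at least $(t/N)^N$. The image of an $\epsilon$-ball lies in an $\ell^1$-ball of volume $(2\epsilon)^N/N!\le(2e\epsilon/N)^N$. Hence a cover has at least $(t/(2e\epsilon))^N\ge2^N$ balls, as $4e<11$.
\end{proof}

\subsection{Uniform approximation}

Here the cells are points, as in \cite{L}.

\begin{proposition}
\label{prop:uniform}
For compact $\cK\subset\cX$ and $0<\epsilon\le1/2$,
\[
\cH(\Lip_1(\cK);\epsilon)_{C(\cK)}\ge2^{\cH(\cK;4\epsilon)_\cX}.
\]
\end{proposition}

\begin{proof}
Take a maximal set $\{u_1,\dots,u_N\}\subset\cK$ with pairwise distances at least $4\epsilon$. By maximality, the $4\epsilon$-balls around these points cover $\cK$, so $N\ge2^{\cH(\cK;4\epsilon)_\cX}$. Apply Lemma \ref{lem:cells}(a) with $A_i=\{u_i\}$ and $t=2\epsilon$.
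\end{proof}

\subsection{Approximation in expectation}
\label{sec:expectation}

Here the cells are orthants. From now on we write $u_j=\langle u,e_j\rangle$.

\begin{proposition}
\label{prop:Lp}
Under Assumption \ref{ass}, for every $d\in\N$,
\[
\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\ge2^d\qquad\text{if}\quad 0<\epsilon\le\frac{\sqrt{\lambda_d}}{44Ld}.
\]
\end{proposition}

\begin{proof}
Let $t=\sqrt{\lambda_d}/(4Ld)\le1$, and let $m_j$ be a median of $u_j$ under $\mu$. Consider the $N=2^d$ cells
\[
A_s=\{u\in\cX:\ s_j(u_j-m_j)\ge t\ \text{ for }j=1,\dots,d\},\qquad s\in\{-1,1\}^d .
\]
Points of distinct cells differ by at least $2t$ in some coordinate, and hence in norm. For $j\le d$, the density of $u_j$ is at most $L/\sqrt{\lambda_d}$. So each of the $d$ conditions defining $A_s$ has probability at least $\frac12-tL/\sqrt{\lambda_d}=\frac12(1-\frac1{2d})$. By independence and Bernoulli's inequality,
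\[
\mu(A_s)\ge2^{-d}\Big(1-\frac1{2d}\Big)^d\ge\frac1{2N}.
\]
Apply Lemma \ref{lem:cells}(b).
\end{proof}

The proofs of Theorems \ref{thm:uniform} and \ref{thm:Lp} are now complete.

\subsection{The improved exponent}
\label{sec:sharp}

Cells carved out of Euclidean balls, as in \cite{CCGGP}, allow a separation that is larger by a factor of order $\sqrt d$.

\begin{proposition}
\label{prop:sharp}
Let Assumption \ref{ass} hold, with independence weakened as in Theorem \ref{thm:sharp}. Then, for every $d\in\N$,
\[
\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\ge2^d\qquad\text{if}\quad 0<\epsilon\le\frac{\sqrt{\lambda_d}}{4400L\sqrt d}.
\]
\end{proposition}

\begin{proof}
Put $N=2^d$, $t=\sqrt{\lambda_d}/(400L\sqrt d)$ and $R=10dt$. Let $\nu$ be the image of $\mu$ under the $1$-Lipschitz map $u\mapsto(u_1,\dots,u_d)$ into Euclidean $\R^d$. It suffices to find $N$ Borel sets in $\R^d$ at pairwise distance at least $2t$, each of $\nu$-mass at least $1/(2N)$. Lemma \ref{lem:cells}(b) then applies to their preimages.

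A ball $B_R(y)$ has volume at most $\int e^{\frac d2(1-|x|^2/R^2)}\,dx=(2\pi eR^2/d)^{d/2}$, and the density of $\nu$ is at most $(L/\sqrt{\lambda_d})^d$. Since $2\pi e<25$,
\begin{equation}
\label{eq:ball}
\nu(B_R(y))\le\Big(\frac{5LR}{\sqrt{d\lambda_d}}\Big)^d=8^{-d}\le\frac1{4N}.
\end{equation}
Choose $r$ with $\nu(B_r(0))>15/16$. Draw $y_1,y_2,\dots$ independently and uniformly from $B_{r+R}(0)$, and set
\[
C_i=B_{R-2t}(y_i)\setminus\bigcup_{k<i}B_R(y_k).
\]
These sets are at pairwise distance at least $2t$. For fixed $x\in B_r(0)$, the first $y_i$ to fall in $B_R(x)$ is uniformly distributed in that ball. With probability $(1-2t/R)^d\ge4/5$ it lies in $B_{R-2t}(x)$, and then $x\in C_i$. By Fubini's theorem, some choice of the $y_i$ gives $\sum_i\nu(C_i)>\frac45\cdot\frac{15}{16}=\frac34$.

Now merge consecutive sets $C_i$ into groups, closing a group as soon as its mass reaches $1/(2N)$. By \eqref{eq:ball}, each group has mass less than $3/(4N)$. Hence at least $N$ groups are completed, and these are the required sets.
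\end{proof}

\begin{remark}[Optimality]
\label{rem:optimal}
Suppose that the $Z_j$ are independent standard Gaussians, $\sqrt{\lambda_j}\asymp j^{-\alpha}$ and $p\le2$. Then the exponent of Theorem \ref{thm:sharp} cannot be increased. This follows from the standard Hermite truncation argument (cf.\ \cite{AGM,Liu}), which we recall. It suffices to take $p=2$.

The coefficients of $\cG\in\Lip_1(\cX)$ in the orthonormal Hermite basis, indexed by finitely supported multi-indices $k$, satisfy
\[
\sum_k w_k\widehat\cG_k^{\,2}\le1,\qquad w_k=\sum_j k_j/\lambda_j .
\]
Indeed, the sum over $k$ supported in $\{1,\dots,d\}$ is the mean squared gradient of the $1$-Lipschitz function $\E[\cG\,|\,u_1,\dots,u_d]$. Dropping the indices with $w_k>4\epsilon^{-2}$ thus costs at most $\epsilon/2$ in $L^2(\mu)$. For any $s>0$, the number $n$ of remaining indices obeys
\[
n\le e^{4s\epsilon^{-2}}\sum_k e^{-sw_k}=e^{4s\epsilon^{-2}}\prod_j\big(1-e^{-s/\lambda_j}\big)^{-1}\le\exp\big(4s\epsilon^{-2}+Cs^{-1/(2\alpha)}\big),
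\]
where the logarithm of the product was bounded by an integral. Take $s=\epsilon^{4\alpha/(2\alpha+1)}$. The unit ball of $\R^n$ is covered by $(1+4/\epsilon)^n$ balls of radius $\epsilon/2$. So, for small $\epsilon$,
\[
\cH(\Lip_1(\cX);\epsilon)_{L^2(\mu)}\le n\log_2(1+4/\epsilon)\le\exp\big(C'\epsilon^{-1/(\alpha+1/2)}\big).
\]
\end{remark}

\section{Generic approximation}
\label{sec:generic}

The ideas of this section, Baire category and quantization of the weights, are those of \cite{L}. We allow polynomially many bits in the category argument, which avoids the enveloping FNO architecture and the passage through a subsequence used there.

\begin{lemma}
\label{lem:baire}
Let $\A=\Lip_1(\cD)$ satisfy $\cH(\A;\epsilon)_\V\ge\exp(c\epsilon^{-1/\gamma})$ for small $\epsilon$, where $c,\gamma>0$. Let $\Sigma_n\subset\V$ be finite sets with $\log|\Sigma_n|=O(n^k)$ for some $k$, and let $0<\epsilon_n=o((\log n)^{-\gamma})$. Then the set of $\cG\in\A$ with $\dist(\cG,\Sigma_n)=O(\epsilon_n)$ is meagre in $\A$.
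\end{lemma}

\begin{proof}
This set is the union, over $M\in\N$, of the closed sets
\[
\EE_M=\{\cG\in\A:\ \dist(\cG,\Sigma_n)\le M\epsilon_n\text{ for all }n\ge M\}.
\]
Suppose that $\EE_M$ has an interior point $\cG_0$ relative to $\A$. Since $\A$ is convex and bounded, $(1-\delta)\cG_0+\delta\A\subset\EE_M$ for some $\delta>0$. Rescaling gives $\cN(\A;M\epsilon_n/\delta)_\V\le|\Sigma_n|$ for $n\ge M$. Taking logarithms twice yields $\epsilon_n^{-1/\gamma}=O(\log n)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Combine Lemma \ref{lem:baire} with the entropy bounds of Theorems \ref{thm:uniform} and \ref{thm:sharp}. For the value $\gamma=\alpha+1$ of \cite{L}, Theorem \ref{thm:Lp} suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:FNO}]
At most $q^3$ triples $(\ell,d_c,\kappa)$ occur in $\cF_q$; fix one. We first prove a crude form of the stability estimate that \cite{L} takes from \cite{KLM}. The FNO is a composition of at most $q+2$ layers $F(\slot;\theta)$. Each is an affine map $v\mapsto\sum_i\theta_i(E_iv+f_i)$, possibly followed by $\sigma$. The sum has at most $q$ terms, and $\Vert E_i\Vert,\Vert f_i\Vert\le2$ with respect to $L^2$-norms, by Plancherel's theorem. Hence, for parameters bounded by $e^q$,
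\begin{align*}
1+\Vert F(v;\theta)\Vert&\le\Lambda(1+\Vert v\Vert),\\
\Vert F(v;\theta)-F(v';\theta')\Vert&\le\Lambda\Vert v-v'\Vert+\Lambda(1+\Vert v\Vert)\Vert\theta-\theta'\Vert_\infty ,
\end{align*}
where $\Lambda=Cqe^q$ and $C$ depends only on $\sigma$. By induction, the states produced from $u$ by $\theta$ and $\theta'$ differ after $k$ layers by at most $k\Lambda^k(1+\Vert u\Vert)\Vert\theta-\theta'\Vert_\infty$. Since $\cK$ is bounded, the map $\theta\mapsto\Phi(\slot;\theta)\in C(\cK)$ has Lipschitz constant at most $e^{C'q^2}$.

For each triple, restrict the parameters to a grid of mesh $e^{-C'q^2}/q$ in $[-e^q,e^q]$. The resulting set $\Sigma_q\subset\cF_q$ satisfies
\[
\log|\Sigma_q|=O(q^3),\qquad \dist(\cG,\Sigma_q)\le\dist(\cG,\cF_q)+1/q\quad\text{for all }\cG .
\]
By Theorem \ref{thm:uniform}, Lemma \ref{lem:baire} applies with $\gamma=\alpha$ and $\epsilon_q=(\log q)^{-\beta}$, for any $\beta>\alpha$. Take the union of the exceptional sets over rational $\beta>\alpha$.
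\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The exponential bit complexity of Lipschitz operators has the same cause in both settings. The input space contains exponentially many separated cells, on which a Lipschitz operator can take unrelated values. For approximation in expectation the cells must also carry a fixed share of the probability. Orthants at the coordinate medians achieve this, and give the theorem of \cite{L}. Cells carved from balls give a larger exponent, which is optimal for Gaussian inputs when $p\le2$. We have not determined the optimal exponent for $p>2$.

\end{document}
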